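\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cnd}{Condition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathbf{J}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{An Elementary Proof of Global Hybrid Attitude Synchronization on $SO(3)$ over Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boughellaba, Berkane and Tayebi showed that a distributed hybrid feedback globally synchronizes heterogeneous rigid bodies interacting over an undirected tree. We give an elementary proof of their theorem. It applies Barbalat's lemma after the last jump and adds up the torques on one side of an edge. It needs no invariance principle and no well-posedness or viability theory for hybrid systems. It covers every proper $C^1$ potential with a switching gap at each undesired critical point, and properness can be replaced by boundedness of solutions. The original proof uses the gap and boundedness in this same form. We show that both are necessary and that neither follows from the originally printed hypotheses. The velocity-free theorem, under the corresponding assumptions, takes one more application of Barbalat's lemma. For the continuous feedback, with a positive definite weight having distinct eigenvalues, we obtain almost global asymptotic stability without the stable manifold theorem.
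\end{abstract}

\section{Introduction}
A network of rigid bodies achieves attitude synchronization when its members reach the same orientation using only what their neighbors tell them. On the rotation group $SO(3)$, continuous time-invariant feedback cannot make an equilibrium globally asymptotically stable \cite{BB}. Continuous schemes such as that of \cite{SSL} are therefore limited to local or almost global guarantees.

Hybrid feedback removes this limitation, either by switching among several potentials \cite{MT} or by resetting a scalar argument of a single potential \cite{WT}. Boughellaba, Berkane and Tayebi \cite{BBT} applied the second idea to each edge of a tree. Their central result, \cite[Theorem 2]{BBT}, is global asymptotic stability with finitely many jumps. It is accompanied by an almost global theorem for a continuous law and by a global theorem for a velocity-free law. The hybrid designs have since been carried over to $SE(3)$ \cite{Lin1,Lin2}, and almost global leader-follower schemes appear in \cite{LFT}.

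The proof of the central result in \cite{BBT} combines an energy function with five further ingredients: the hybrid basic conditions, a hybrid Lyapunov theorem, the hybrid invariance principle \cite[Corollary 8.4]{GST}, a tangent-cone criterion for completeness \cite[Proposition 6.10]{GST}, and a rank lemma quoted from earlier work. The extension \cite{Lin1} again sets out from the basic conditions and a rank lemma. The proof of the almost global theorem in \cite{BBT} passes through a Hessian, Chetaev's theorem, a determinant, the exclusion of imaginary eigenvalues and the stable manifold theorem.

Here we keep the energy function and replace the five ingredients by Peano's existence theorem and two lemmas, each proved in a few lines. After the last jump of a bounded solution, the energy converges. By Barbalat's lemma the velocities tend to zero, and by the same lemma so do the torques. The torque carried by an edge is the sum of the coupling torques on one side of it, so it tends to zero as well. The switching gap then leaves only one possible limit. Invariance of limit sets is never needed. For the continuous law, a single quadratic form, evaluated on the difference of two solutions, shows both that an undesired equilibrium is unstable and that its basin has measure zero.

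Our global statements concern trees and $C^1$ potentials with a gap at every undesired critical point. They require bounded solutions, which is automatic for a proper potential such as the explicit one in \cite{BBT}. Remark~\ref{rmk:scope} shows that these assumptions exclude no case in which the conclusion of \cite{BBT} is true.

The controllers, energy functions and jump count are taken from \cite{BBT}, which builds on \cite{WT}. The other tools are classical, and our contribution is to show that they suffice. Repeated use of Barbalat's lemma is familiar in velocity-free attitude control \cite{T,AT}. Summing torques across a cut is the free-body argument of statics. The cross term in our quadratic form is Chetaev's (see \cite{BKMR}), and comparing two trapped solutions is the usual cone argument of invariant manifold theory.

Section~\ref{s:pre} fixes notation and Section~\ref{s:prob} describes the network; each contains one of the two lemmas. Sections~\ref{s:cont} and~\ref{s:hyb} state the three theorems, numbered as in \cite{BBT}, and Section~\ref{s:con} concludes. The proofs are in the appendices. The proof of the main result, Theorem~\ref{thm:main}, does not use Theorem~\ref{thm:cont}.

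\section{Preliminaries}\label{s:pre}
\subsection{Notation}
For $w\in\R^3$, let $[w]^\times$ be the matrix of $y\mapsto w\times y$. For $B\in\R^{3\times3}$, define $\psi(B)\in\R^3$ by $[\psi(B)]^\times=(B-B^\top)/2$. For $R\in SO(3)$ and symmetric $S$, one has the standard identities
\begin{gather}
\tr(B^\top[w]^\times)=2w^\top\psi(B),\quad \psi(RBR^\top)=R\psi(B),\label{id1}\\
\psi(S[w]^\times)=\tfrac12(\tr(S)I_3-S)w.\label{id2}
\end{gather}
The rotation by $\theta$ about a unit vector $u$ is $\mathcal R(\theta,u)$. A vector written without its index is the stack of its components, as in $\omega=(\omega_1,\dots,\omega_N)$. A nonnegative function is \emph{proper} if its sublevel sets are compact.

\subsection{Graph Theory}
Throughout, the interaction graph is an undirected tree with $N\ge2$ vertices and $M=N-1$ edges, and $\mathcal N_i$ is the set of neighbors of $i$. Each edge $k$ is given an arbitrary head $i_k$ and tail $j_k$. The incidence matrix $H=[h_{ik}]$ has $h_{ik}=1$ if $i=i_k$, $h_{ik}=-1$ if $i=j_k$, and $h_{ik}=0$ otherwise.

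\subsection{Hybrid Systems Framework}
From \cite{GST} we use only terminology. A solution may follow a differential equation while in the \emph{flow set}, and may jump from the \emph{jump set}. It is \emph{maximal} if it has no extension, and \emph{complete} if its flow time or its number of jumps is infinite. A point is \emph{globally asymptotically stable} if it is Lyapunov stable and all maximal solutions are complete and converge to it. Our state spaces are products of copies of $SO(3)$ and $\R$, viewed as closed submanifolds of Euclidean space.

\begin{lem}[Barbalat]\label{lem:B}
Let $y$ be a bounded solution of $\dot y=F(y)$ on $[t_0,\infty)$, with $F$ continuous. If $f$ is a $C^1$ map and $\phi(t):=f(y(t))$ converges, then $\dot\phi(t)\to0$.
\end{lem}
\begin{proof}
The curve $y$ is Lipschitz and stays in a compact set, and $\dot\phi$ is a continuous function of $y$. So for each $\varepsilon>0$ there is $\eta>0$ such that $\dot\phi$ varies by at most $\varepsilon$ on intervals of length $\eta$. Then $\|\dot\phi(t)\|\le\varepsilon+\|\phi(t+\eta)-\phi(t)\|/\eta$, and the last term tends to zero.
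\end{proof}

\section{Problem Statement}\label{s:prob}
Agent $i$ has attitude $R_i\in SO(3)$, angular velocity $\omega_i$, constant inertia $J_i=J_i^\top>0$ and control torque $\tau_i$, with
\begin{equation}\label{body}
\dot R_i=R_i[\omega_i]^\times,\qquad J_i\dot\omega_i=-[\omega_i]^\times J_i\omega_i+\tau_i .
\end{equation}
The relative attitude on edge $k$ is $\bar R_k:=R_{j_k}^\top R_{i_k}$. As in \cite{BAW,BBT}, let $\bar H\in\R^{3N\times3M}$ have the block $I_3$ in position $(i_k,k)$, the block $-\bar R_k$ in position $(j_k,k)$, and zeros elsewhere. Then
\begin{equation}\label{edge}
\dot{\bar R}_k=\bar R_k[\bar\omega_k]^\times,\qquad \bar\omega:=\bar H^\top\omega .
\end{equation}
The goal is to stabilize the state in which $\omega=0$ and every $\bar R_k=I_3$. All three controllers of \cite{BBT} have the form
\begin{equation}\label{torque}
\tau=-k_R\bar H\Psi-d,\qquad k_R>0,
\end{equation}
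where $\Psi_k\in\R^3$ is a gradient attached to edge $k$ and $d$ is a damping term. With $\J:=\diag(J_1,\dots,J_N)$, equations \eqref{body}--\eqref{torque} give
\begin{equation}\label{kin}
\tfrac{d}{dt}\,\omega^\top\J\omega=-2k_R\bar\omega^\top\Psi-2\omega^\top d .
\end{equation}
When velocities are measured, $d=D\omega$, where
\[
D:=k_\omega I_{3N}+\bar k_\omega(HH^\top\otimes I_3),\qquad k_\omega>0,\ \bar k_\omega\ge0 .
\]
Note that $\omega^\top D\omega\ge k_\omega\|\omega\|^2$. The tree assumption enters only through the next lemma.

\begin{lem}\label{lem:cut}
For all $\bar R_1,\dots,\bar R_M\in SO(3)$, all $\Psi\in\R^{3M}$ and every edge $k$,
\[
\|\Psi_k\|\le\sum_{i=1}^N\|(\bar H\Psi)_i\| .
\]
\end{lem}
\begin{proof}
Working outward from a root, choose rotations $R_i$ with $R_{i_l}=R_{j_l}\bar R_l$ for every edge $l$. Then $R_i(\bar H\Psi)_i=\sum_l h_{il}R_{i_l}\Psi_l$. Delete edge $k$ and sum this identity over the component containing $i_k$. Every other edge has both ends or neither end in that component, so the sum is $R_{i_k}\Psi_k$. Now take norms.
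\end{proof}

\section{Continuous Feedback for Almost Global Synchronization on $SO(3)$}\label{s:cont}
Let $A=A^\top>0$ have distinct eigenvalues $\lambda_1,\lambda_2,\lambda_3$, with unit eigenvectors $u_1,u_2,u_3$. The continuous law of \cite{BBT} is
\begin{equation}\label{cont}
\tau_i=-k_R\sum_{j\in\mathcal N_i}\psi(AR_j^\top R_i)-(D\omega)_i .
\end{equation}
The state is $z=(\bar R_1,\dots,\bar R_M,\omega)$. Let $\Upsilon_z$ be the finite set of states with $\omega=0$ and each $\bar R_k$ equal to $I_3$ or to some $\mathcal R(\pi,u_a)$. Let $\mathcal A_z$ consist of the point of $\Upsilon_z$ at which every $\bar R_k=I_3$.

\begin{thm}\label{thm:cont}
On a tree, with $A$ as above, $k_R,k_\omega>0$ and $\bar k_\omega\ge0$, the closed loop given by \eqref{cont} has these properties:
\begin{enumerate}[i)]
\item $\Upsilon_z$ is the set of equilibria, and every solution converges to one of them.
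\item Every point of $\Upsilon_z\setminus\mathcal A_z$ is unstable.
\item $\mathcal A_z$ is asymptotically stable and attracts all initial states outside a set of measure zero.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:cont}.
\end{proof}

\section{Hybrid Feedback for Global Synchronization on $SO(3)$}\label{s:hyb}
\subsection{The Potential Function}
Let $U:SO(3)\times\R\to\R_{\ge0}$ be a \emph{potential}, that is, a $C^1$ function vanishing exactly at $(I_3,0)$. Put $g(R,\xi):=\psi(R^\top\nabla_RU)$, the gradient being taken in the Frobenius metric. By \eqref{id1}, along $\dot R=R[w]^\times$ one has
\begin{equation}\label{chain}
\dot U=2w^\top g+\dot\xi\,\partial_\xi U .
\end{equation}
Thus the critical points of $U$ are those where $g=0$ and $\partial_\xi U=0$. For a nonempty finite set $\Xi\subset\R$, define the continuous \emph{gap}
\[
\mu_\Xi(R,\xi):=U(R,\xi)-\min_{\xi'\in\Xi}U(R,\xi').
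\]

\begin{cnd}\label{c1}
The set $\Xi$ and the number $\delta>0$ are such that $\mu_\Xi>\delta$ at every critical point of $U$ other than $(I_3,0)$.
\end{cnd}

The explicit potential used in \cite{BBT} is that of \cite{WT}:
\begin{equation}\label{expl}
U(R,\xi)=\tr\big(A(I_3-R\,\mathcal R(\xi,u))\big)+\tfrac\gamma2\xi^2,\quad\gamma>0 .
\end{equation}
It is proper, and \cite[Proposition 2]{WT} provides $u,\gamma,\Xi,\delta$ for which it satisfies Condition~\ref{c1}. The theorems below do not depend on this choice.

\subsection{Synchronization with Velocity Measurements}
Each edge carries a scalar $\xi_k$, and the state is $\bar x=(\bar R_1,\dots,\bar R_M,\xi,\omega)$. Set
\begin{equation}\label{grads}
\Psi_k:=g(\bar R_k,\xi_k),\qquad s_k:=\partial_\xi U(\bar R_k,\xi_k).
\end{equation}
The closed loop $\bar{\mathcal H}$ may flow when $\mu_\Xi(\bar R_k,\xi_k)\le\delta$ for all $k$. It then obeys \eqref{body}--\eqref{torque} with
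\begin{equation}\label{flow}
d=D\omega,\qquad \dot\xi=-k_\xi s .
\end{equation}
It may jump when $\mu_\Xi(\bar R_k,\xi_k)\ge\delta$ for some $k$. At a jump, one or more such edges reset $\xi_k$ to a minimizer of $U(\bar R_k,\cdot)$ on $\Xi$, and nothing else changes.\footnote{The jump map displayed in \cite{BBT} formally admits idle jumps, which could be repeated forever. The proof there counts only jumps that perform a reset, and so do we.} Let $\bar{\mathcal A}$ consist of the state with $\omega=0$, $\xi=0$ and every $\bar R_k=I_3$. It is the zero set of the energy
\begin{equation}\label{V}
V:=k_R\sum_{k=1}^MU(\bar R_k,\xi_k)+\omega^\top\J\omega .
\end{equation}

\begin{thm}\label{thm:main}
On a tree, let $k_R,k_\xi,k_\omega>0$ and $\bar k_\omega\ge0$, and let $U$ be a potential satisfying Condition~\ref{c1}. Then:
\begin{enumerate}[i)]
\item Every maximal solution of $\bar{\mathcal H}$ jumps finitely many times and then flows forever.
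\item $\bar{\mathcal A}$ is stable.
\item Every bounded maximal solution converges to $\bar{\mathcal A}$.
\end{enumerate}
Hence $\bar{\mathcal A}$ is globally asymptotically stable if and only if all solutions are bounded. In particular, it is globally asymptotically stable whenever $U$ is proper.
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{rmk}\label{rmk:scope}
As printed, \cite[Condition 1]{BBT} requires the gap only at critical points with $R\ne I_3$, and no growth condition is placed on $U$. The proof there nevertheless uses that (a) the gap holds at \emph{all} undesired critical points, and (b) all solutions are bounded. Neither follows from the printed hypotheses, as Appendix~\ref{app:ex} shows. Both are necessary for the conclusion: a critical point violating (a), placed on every edge with $\omega=0$, gives a constant solution, and a convergent solution is bounded. By Theorem~\ref{thm:main}, (a) and (b) together are therefore \emph{equivalent} to the conclusion of \cite[Theorem 2]{BBT}. The explicit design \eqref{expl} is unaffected. It is proper, and for it $g=0$ implies $\partial_\xi U=\gamma\xi$, so the two versions of the gap condition coincide.
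\end{rmk}

\subsection{Synchronization without Velocity Measurements}
Now agent $i$ also carries $(Q_i,\zeta_i)\in SO(3)\times\R$. Put
\[
\tilde Q_i:=Q_i^\top R_i,\quad \tilde\Psi_i:=g(\tilde Q_i,\zeta_i),\quad \tilde s_i:=\partial_\xi U(\tilde Q_i,\zeta_i).
\]
The auxiliary attitude obeys $\dot Q_i=k_QQ_i[\tilde Q_i\tilde\Psi_i]^\times$. The closed loop $\hat{\mathcal H}$ has state $(\bar x,\tilde Q_1,\dots,\tilde Q_N,\zeta)$, and \eqref{flow} is replaced by
\begin{equation}\label{flow2}
\begin{gathered}
d=k_{\tilde Q}\tilde\Psi,\qquad \dot\xi=-k_\xi s,\qquad \dot\zeta=-k_\zeta\tilde s,\\
\dot{\tilde Q}_i=\tilde Q_i[\omega_i-k_Q\tilde\Psi_i]^\times .
\end{gathered}
\end{equation}

\begin{cnd}\label{c2}
The nonempty finite set $\Pi\subset\R$ and the number $\tilde\delta>0$ are such that $\mu_\Pi>\tilde\delta$ at every critical point of $U$ other than $(I_3,0)$.
\end{cnd}

The pairs $(\tilde Q_i,\zeta_i)$ are switched like the edges, with $(\Pi,\tilde\delta)$ in place of $(\Xi,\delta)$. Thus flowing requires every gap to be at most its threshold, and a jump resets one or more scalars whose gaps are at least their thresholds. Let $\hat{\mathcal A}$ consist of the state with $\bar x\in\bar{\mathcal A}$ and every $(\tilde Q_i,\zeta_i)=(I_3,0)$.

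\begin{thm}\label{thm:free}
On a tree, let $k_R,k_\xi,k_Q,k_{\tilde Q},k_\zeta>0$, and let $U$ be a potential satisfying Conditions~\ref{c1} and~\ref{c2}. Then all conclusions of Theorem~\ref{thm:main} hold for $\hat{\mathcal H}$ and $\hat{\mathcal A}$. In particular, the number of jumps is finite, and $\hat{\mathcal A}$ is globally asymptotically stable whenever $U$ is proper.
\end{thm}
\begin{proof}
See Appendix~\ref{app:free}.
\end{proof}

Properties (a) and (b) of Remark~\ref{rmk:scope} are necessary here too, for the same reasons.

\section{Conclusions}\label{s:con}
The hybrid synchronization theorems of \cite{BBT} follow from the energy balance, Barbalat's lemma and the cancellation of internal torques. This holds on any tree, for arbitrary inertias and for $C^1$ potentials, under gap and boundedness assumptions that are also necessary. The almost global theorem needs one additional quadratic form. Lemma~\ref{lem:cut} relies on every edge separating the graph, so the argument does not give synchronization on graphs with cycles.

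\appendices
\section{Proof of Theorem \ref{thm:cont}}\label{app:cont}
\emph{Convergence.} Put $\Psi_k:=\psi(A\bar R_k)$. By \eqref{id1}, $\psi(A\bar R_k^\top)=-\psi(\bar R_kA)=-\bar R_k\Psi_k$, so \eqref{cont} has the form \eqref{torque}. The function
\[
V_z:=k_R\sum_k\tr\big(A(I_3-\bar R_k)\big)+\omega^\top\J\omega
\]
is proper and positive definite with respect to $\mathcal A_z$. By \eqref{id1} and \eqref{kin}, $\dot V_z=-2\omega^\top D\omega$. Hence solutions are bounded and $\mathcal A_z$ is stable. Lemma~\ref{lem:B}, applied to $V_z$ and then to $\omega$, gives $\omega\to0$ and $\dot\omega\to0$. Thus $\bar H\Psi\to0$, and $\Psi\to0$ by Lemma~\ref{lem:cut}.

Now $\psi(AR)=0$ means that $S:=AR$ is symmetric. In that case $S^2=SS^\top=A^2$, so $S$ commutes with $A^2$, whose eigenvalues are distinct. Hence $S$ and $R=A^{-1}S$ are diagonal in the basis $u_1,u_2,u_3$, that is, $R=I_3$ or $R=\mathcal R(\pi,u_a)$. The converse is clear. So $\Upsilon_z$ is the set of equilibria and contains all limit points. As it is finite, i) follows, and $\mathcal A_z$ is asymptotically stable.

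\emph{A quadratic form.} Fix $z^*\in\Upsilon_z\setminus\mathcal A_z$ and use coordinates $e=(r,\omega)$, where $\bar R_k=\bar R_k^*\exp([r_k]^\times)$. Since $\Psi=0$ at $z^*$, identity \eqref{id2} gives the linearization
\begin{equation}\label{lin}
\dot r=\bar H_*^\top\omega,\qquad \J\dot\omega=-f-D\omega,\qquad f:=\bar H_*Kr .
\end{equation}
Here $\bar H_*$ is $\bar H$ at $z^*$, and $K$ is block diagonal with symmetric blocks $K_k=\frac{k_R}2(\tr(A\bar R_k^*)I_3-A\bar R_k^*)$. Their eigenvalues have the form $\frac{k_R}2(\pm\lambda_a\pm\lambda_b)$ with $a\ne b$, and so are nonzero. By Lemma~\ref{lem:cut}, $r\mapsto f$ is injective. Define
\[
E(e):=r^\top Kr+\omega^\top\J\omega+\varepsilon f^\top\J\omega .
\]
Along \eqref{lin}, the first two terms together have derivative $-2\omega^\top D\omega$. Since $\dot f$ is linear in $\omega$, there is $C>0$ with
\begin{align*}
\tfrac d{dt}f^\top\J\omega&=\dot f^\top\J\omega-\|f\|^2-f^\top D\omega\\
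&\le C\|\omega\|^2-\tfrac12\|f\|^2 .
\end{align*}
Taking $\varepsilon=k_\omega/C$, we obtain, for some $c>0$,
\begin{equation}\label{Edot}
\dot E\le-k_\omega\|\omega\|^2-\tfrac\varepsilon2\|f\|^2\le-2c\|e\|^2 .
\end{equation}
Some edge $n$ has $\bar R_n^*=\mathcal R(\pi,u_a)$. Let $v$ be the vector with $r_n=u_a$ and all other components zero. Then $E(v)=\frac{k_R}2(\lambda_a-\tr A)<0$.

\emph{Two trapped solutions.} Let $\mathcal B$ be a closed coordinate ball about $z^*$, and now let $e$ be the difference of two solutions of the nonlinear system in $\mathcal B$. Then $\dot e=L(t)e$, where $L(t)$ is the average of the Jacobian over the segment joining them. If $\mathcal B$ is small enough, $L(t)$ is so close to the matrix of \eqref{lin} that \eqref{Edot} yields $\frac d{dt}E(e)\le-c\|e\|^2$.

If both solutions stay in $\mathcal B$ for all $t\ge0$, then $E(e(0))\ge0$. Otherwise $E(e(t))\le E(e(0))<0$ would keep $\|e\|$ away from zero and force $E(e(t))\to-\infty$, although $e$ is bounded.

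Consequently the closed set $Z$ of states whose solutions stay in $\mathcal B$ meets each line parallel to $v$ at most once. Since $z^*\in Z$, the solutions starting at small nonzero multiples of $v$ leave $\mathcal B$, which proves ii). By Fubini's theorem, $Z$ has measure zero. A solution converging to $z^*$ lies in $Z$ at some integer time, and each time-$m$ map is a local diffeomorphism. So the basin of $z^*$ lies in a countable union of null sets. Together with i), this proves iii). \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
By \eqref{kin} and \eqref{chain}, the terms in $\bar\omega^\top\Psi$ cancel, and along flows
\begin{equation}\label{Vdot}
\dot V=-k_Rk_\xi\|s\|^2-2\omega^\top D\omega\le0 .
\end{equation}
Each jump lowers $V$ by at least $k_R\delta$.

i) Since $V\ge0$, a solution with initial energy $V_0$ has at most $V_0/(k_R\delta)$ jumps. On the final flow interval of a maximal solution, \eqref{Vdot} shows that $\omega$ is bounded and $\dot\xi$ is square integrable. If this interval were bounded, the state and hence its derivative would be bounded, so the state would have a limit at the endpoint. From that limit the solution can jump, unless every gap is less than $\delta$, in which case it can flow on by Peano's theorem. Either possibility contradicts maximality.

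ii) Let $\mathcal B$ be a compact neighborhood of $\bar{\mathcal A}$, and let $m>0$ be the minimum of $V$ on its boundary. A solution starting in $\mathcal B$ with $V<\min\{m,k_R\delta\}$ can neither jump nor reach the boundary. It therefore stays in $\mathcal B$.

iii) Consider a bounded maximal solution on its final flow interval. Since $V$ converges, Lemma~\ref{lem:B} and \eqref{Vdot} give $s\to0$ and $\omega\to0$. Since $\omega$ converges, Lemma~\ref{lem:B} gives $\dot\omega\to0$. Then $\tau\to0$ by \eqref{body}, and as $d\to0$, \eqref{torque} gives $\bar H\Psi\to0$. By Lemma~\ref{lem:cut}, $\Psi\to0$. Every limit point of $(\bar R_k,\xi_k)$ is thus a critical point of $U$. Its gap is at most $\delta$, because the solution is flowing. By Condition~\ref{c1}, it is $(I_3,0)$.

Finally, convergent solutions are bounded, and if $U$ is proper then $V\le V_0$ bounds every solution. \qed

\section{Proof of Theorem \ref{thm:free}}\label{app:free}
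Let $\hat V:=V+k_{\tilde Q}\sum_iU(\tilde Q_i,\zeta_i)$, whose zero set is $\hat{\mathcal A}$. By \eqref{kin}, \eqref{chain} and \eqref{flow2}, along flows
\[
\dot{\hat V}=-k_Rk_\xi\|s\|^2-k_{\tilde Q}k_\zeta\|\tilde s\|^2-2k_{\tilde Q}k_Q\|\tilde\Psi\|^2 .
\]
Each jump lowers $\hat V$ by at least $\min\{k_R\delta,k_{\tilde Q}\tilde\delta\}$. Parts i) and ii) of Appendix~\ref{app:main} and its last sentence apply with this constant, $\hat V$ and $(\xi,\zeta)$ in place of $k_R\delta$, $V$ and $\xi$.

On the final flow interval of a bounded maximal solution, Lemma~\ref{lem:B} applied to $\hat V$ gives $s,\tilde s,\tilde\Psi\to0$. Every limit point of $(\tilde Q_i,\zeta_i)$ is then critical with $\mu_\Pi\le\tilde\delta$, so $(\tilde Q_i,\zeta_i)\to(I_3,0)$ by Condition~\ref{c2}. Lemma~\ref{lem:B} applied to $\tilde Q_i$ gives $\dot{\tilde Q}_i\to0$, whence $\omega\to0$ by \eqref{flow2}. We now have $s,\omega,d\to0$, and the rest of part iii) of Appendix~\ref{app:main} applies unchanged. \qed

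\section{Examples for Remark \ref{rmk:scope}}\label{app:ex}
These examples are not used in the proofs above. Let $U_0$ be a proper potential satisfying Condition~\ref{c1}, such as \eqref{expl}, and put
\[
C:=\delta+\max_{R}\min_{\xi'\in\Xi}U_0(R,\xi').
\]
Choose $\ell>\max_{\xi'\in\Xi}|\xi'|$ with $U_0>C$ for $\xi\ge\ell$. Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ for $\xi\le\ell$ and to $1$ for $\xi\ge\ell+1$. For a smooth function $p>0$ with $p>C$ on $[\ell,\ell+1]$, define the potential
\[
U:=(1-\chi(\xi))\,U_0+\chi(\xi)\big(C\tr(I_3-R)+p(\xi)\big).
\]
It equals $U_0$ for $\xi\le\ell$, and its gap exceeds $\delta$ wherever $U>C$. This includes the strip $\ell\le\xi\le\ell+1$. It also includes every critical point with $\xi>\ell+1$ and $R\ne I_3$, since there $R$ is a half-turn and $\tr(I_3-R)=4$. Thus $U$ satisfies the condition printed in \cite{BBT}. At the points $(I_3,\xi)$ with $\xi>\ell+1$, one has $g=0$ and $\mu_\Xi\le p(\xi)$.

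(a) Take $p(\xi)=\delta/2+C(\xi-\ell-2)^2$. Then $U$ is proper, but $\omega=0$, $(\bar R_k,\xi_k)=(I_3,\ell+2)$ is a constant solution outside $\bar{\mathcal A}$.

(b) Take $p(\xi)=2C\exp(\ell+1-\xi)$. There is no critical point with $\xi>\ell+1$, so Condition~\ref{c1} holds in full. Start with $\omega=0$, $\bar R_k=I_3$ and $p(\xi_k)<\delta$ for all $k$. The solution flows forever with $\dot\xi_k=k_\xi p(\xi_k)$, and $\xi_k\to\infty$.

\end{document}
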